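\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\bQ}{\boldsymbol{Q}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\eps}{\varepsilon}
\newcommand{\one}{\mathbf{1}}

\begin{document}
\title{\bf Long-Horizon Fill Probabilities at Every Depth in a State-Dependent Limit Order Book with Moving Quotes}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper determines the long-horizon fill probability of a limit order at any depth of a two-sided order book in which both quotes move and the order flow reacts to the order. The book has an unbounded price grid, unit order sizes and symmetric flows. Intensities may depend on the distance $\delta$ to the opposite quote, on the spread, and on the queues within a fixed range of the quotes. They are bounded, cancellation rates per order are bounded below, and submission rates decay no faster than $\delta^{-\alpha}$ for some $\alpha<1$. From a regular initial book, an order at depth $d$ that is withdrawn at rate $r\le1$ is filled with probability
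\[
\frac{\kappa}{\kappa+k}\bigl(e^{-kd}+O(k)\bigr),\qquad k=\frac{\sqrt{2r}}{\sigma}.
\]
Here $\sigma$ is the volatility generated by the book, and $1/\kappa$ is the long-run price impact per executed unit of a resting order. The error is uniform in the depth and remains uniform as market orders become rare. For long fixed horizons, the fill time has asymptotically the law of the lifetime of an elastic Brownian motion. When market orders are rare, this differs at leading order from the usual first-passage approximation.
\end{abstract}

\section{Introduction}

An execution algorithm that posts a limit order has to choose a price and decide how long to wait. Both choices rest on the fill probability, regarded as a function of the depth of the order and of the horizon. In an active market the quotes may change many times while the order waits. The price can leave the order and return to it, and the order changes the dynamics whenever the price is close. A useful formula has to account for all of this.

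The optimal trading literature usually postulates the answer. Following Avellaneda and Stoikov~(2008), fills at distance $d$ are taken to be proportional to $e^{-kd}$; see Gu\'eant et al.~(2012). Barzykin et al.~(2026) give recent evidence for this form and add a separate term for the price impact of passive orders. The parameters of these models are fitted to data.

A second approach identifies the fill time with the first time a diffusive price reaches the order. Bouchaud et al.~(2002) combine this with exponential lifetimes to explain the average shape of the book, and Eisler et al.~(2009) develop it into a competing-risks model. The approach assumes that the order does not affect the price and is executed as soon as it is reached. Lo et al.~(2002) found first-passage times to be poor proxies for actual execution times.

Queueing models derive fills from the order flow. Smith et al.~(2003) study fill probabilities by simulation. Cont et al.~(2010) compute the probability that an order at the best quote is filled before the mid-price moves, and Huang et al.~(2015) introduce queue-dependent intensities. Guo et al.~(2015) obtain scaling limits for the position of an order at the best quote. Muni Toke~(2015) treats all depths of a stationary one-sided book with a constant cancellation rate. The starting point of the present work is Lokin and Yu~(2024), who allow general state-dependent intensities and give Laplace-transform expressions at the best quote and one level deeper. These analytical results concern the top of the book, or hold the opposite quote fixed, or stop when it moves. Diffusion limits for a freely moving price were proved by Abergel and Jedidi~(2013) and Huang and Rosenbaum~(2017). Their models keep finitely many levels around the price, so an order is forgotten once it leaves that frame.

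In this paper we follow a limit order through arbitrarily many moves of both quotes, in a state-dependent book on the unbounded grid. We assume unit sizes, bid--ask symmetry, state dependence through the spread and the queues near the quotes, and the rate bounds of Assumption~\ref{A}. Market order intensities carry a factor $\eps\in(0,1]$, and our main estimates are uniform in $\eps$. This uniformity is motivated by the foreign exchange data of Lokin and Yu~(2024), in which about $99.9\%$ of limit orders are cancelled. When market orders are so rare, the quotes in the model are moved mostly by submissions and cancellations. They cannot pass through an order that stays in the book, and they may rebound from it many times before it is executed.

Under these assumptions, and for regular initial books, our contributions are the following.
\begin{itemize}
\item For an exponential horizon of rate $r\le1$, the fill probability at depth $d$ is $\frac{\kappa}{\kappa+k}(e^{-kd}+O(k))$ with $k=\sqrt{2r}/\sigma$ (Theorem~\ref{T1}). At leading order, the intensity functions enter only through the two numbers $\sigma$ and $\kappa$.
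\item For a fixed horizon $T\to\infty$ we obtain a closed-form approximation, uniformly in $d$ and $\eps$. The fill time has a $t^{-1/2}$ tail, with effective depth $d+1/\kappa+O(1)$ (Theorem~\ref{T2}). Since $\kappa$ is of order $\eps$, the first-passage approximation overstates fills by an unbounded factor when $1\ll T\ll\eps^{-2}$ and $d=O(\sqrt T)$.
\item We identify both constants. Without the order, the rescaled mid-price converges to a Brownian motion with volatility $\sigma>0$. A continually replenished order moves the price by $1/\kappa$ ticks per executed unit in the long run (Proposition~\ref{P2}).
\end{itemize}

The proof constructs random times at which the book forgets everything except the distance to the order. Defining such times by space--time cones is an idea from random walks in random environments; see Sznitman and Zerner~(1999) and, closest to our use, Hil\'ario et al.~(2015). Here the quotes jump by unbounded amounts and change the rates at every level, and the resting order breaks translation invariance. Elastic Brownian motion is classical (It\^o and McKean, 1965), as is its appearance as a limit of partially reflected walks (see Erban and Chapman, 2007). To our knowledge it has not been derived before as the law of fills in an order book.

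Section~\ref{S2} describes the model, and Section~\ref{S3} develops its renewal structure. Section~\ref{S4} derives the fill probabilities, and Section~\ref{S5} concludes. Three lemmas are proved in the Appendix.

\section{Limit Order Book Model}\label{S2}

\subsection{The Book and Its Visible State}

Price levels are indexed by $\mathbb{Z}$, and all orders have unit size. The book is $\bQ(t)=(Q_i(t))_{i\in\mathbb Z}$, where $|Q_i|$ is the number of orders at level $i$, with $Q_i<0$ for bids and $Q_i>0$ for asks. We write $p_B<p_A$ for the best quotes, $S=p_A-p_B$ for the spread, and $p_M=(p_A+p_B)/2$ for the mid-price.

Fix an integer $R\ge0$. The \emph{window} is the set of levels $[p_B-R,p_A+R]$, and the \emph{visible state} is
\[
Y=\bigl(S;\ |Q_{p_B}|,\dots,|Q_{p_B-R}|;\ |Q_{p_A}|,\dots,|Q_{p_A+R}|\bigr).
\]
Let $\bar Y$ be the same vector with the two sides exchanged.

\subsection{State-Dependent Order Flows}

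For $\delta\ge1$, events occur at the following rates.
\begin{center}
\begin{tabular}{lll}
\toprule
Event & Bid side, level $p_A-\delta$ & Ask side, level $p_B+\delta$\\
\midrule
Limit order arrival & $\lambda(\delta,Y)$ & $\lambda(\delta,\bar Y)$\\
Cancellation, per order & $\theta(\delta,Y)$ & $\theta(\delta,\bar Y)$\\
Market order (best quote only) & $\eps\mu(Y)$ & $\eps\mu(\bar Y)$\\
\bottomrule
\end{tabular}
\end{center}
A limit order joins the back of its queue. A market order removes the first order at the best quote.

\begin{assumption}\label{A}
We have $\eps\in(0,1]$, and there are $0<\gamma\le\Gamma<\infty$ and $\alpha\in[0,1)$ such that
\[
\gamma\delta^{-\alpha}\le\lambda(\delta,Y)\le\Gamma,\qquad \gamma\le\theta(\delta,Y)\le\Gamma,\qquad 0\le\mu(Y)\le\Gamma
\]
for all $\delta$ and $Y$. Moreover, $\mu(Y)\ge\gamma$ when $S=1$.
\end{assumption}

This assumption is in force throughout. No monotonicity or reversibility is required.

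\subsection{The Agent's Order}

At time $0$ the book contains a buy order of the agent at level $0$, at any position in that queue. Its \emph{depth} is $d=p_B(0)\ge0$, so an order that has just improved the best bid has depth $0$. The order is never cancelled. It counts in $\bQ$, and hence in $Y$ when it lies in the window. All other orders are called \emph{ordinary}. Sell orders are covered by symmetry.

We let the process continue after a fill. Whenever the agent's order is executed, it is restored at once at the front of its queue. Let $N(t)$ be the number of these executions up to time $t$. The \emph{fill time} is
\[
\tau=\inf\{t:N(t)\ge1\},
\]
and its law is not affected by this convention.

Let $G_j$ be the distance from $p_A$ to the $j$-th highest bid, and $H_j$ the distance from $p_B$ to the $j$-th lowest ask, counting orders with multiplicity. Thus $G_1=H_1=S$. For $K\ge1$, a book is \emph{$K$-regular} if
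\[
G_j,H_j\le Kj^K\quad(j\ge1),\qquad |Q_i|\le K(1+|i-p_B|)^K\quad(i\in\mathbb Z).
\]
This condition places no restriction on $d$.

\subsection{Examples}

The model of Cont et al.~(2010), called Model~I by Lokin and Yu~(2024), has $\lambda$ proportional to $\delta^{-\alpha}$, $\theta=\theta(\delta)$, and constant $\mu$. Its version on $\mathbb Z$ is covered when $\alpha<1$ and $\theta$ lies between two positive constants. Constant rates give the model of Smith et al.~(2003).

Model~III of Lokin and Yu has rates $\lambda(\delta,S)$, $\theta(\delta,S)$ and $\mu(S)$, so that every level reacts to the spread. It is covered, with $R=0$, whenever these rates satisfy Assumption~\ref{A}.

Taking $R>0$ also allows dependence on several queues on each side. Their Model~II, in which every queue reacts to its own size, is covered only if that reaction is confined to the window and the rates are truncated to satisfy Assumption~\ref{A}.

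\section{Preliminaries on the Renewal Structure of the Book}\label{S3}

In what follows, $p\ge1$ is an arbitrary integer. Positive constants $c,C$, and those implied by $O(\cdot)$, may change from line to line. They depend only on $\gamma,\Gamma,\alpha,R$, and on $K$ and $p$ where these appear. Unless we say that $\eps$ is fixed, they do not depend on $\eps$, on the depth or on the horizon. Sections~\ref{S31} and~\ref{S32} apply both with and without the agent's order.

\subsection{Construction and Movement of the Quotes}\label{S31}

We build the process from independent clocks. Each level has a buy and a sell arrival clock, both Poisson of rate $\Gamma$, and each of their rings creates a \emph{potential order}. Each side has a market clock of rate $\eps\Gamma$. Each initial ordinary order and each potential order has its own cancellation clock of rate $\Gamma$. It also has an \emph{expiry time}, which follows its creation by an exponential time of rate $\gamma$.

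Using independent uniform marks, we accept admissible arrival, market and cancellation rings with probabilities $\lambda/\Gamma$, $\mu/\Gamma$ and $(\theta-\gamma)/\Gamma$. An order that is still present at its expiry time is cancelled. The expiry time remains defined if the order leaves earlier. Let $\cF_t$ be generated by all rings, marks and expiries up to time $t$, and let $\PP_x$ be the law for the initial book $x$.

Only events in the window change the quotes or $Y$, so the process is defined inductively from one such event to the next. These events do not accumulate. Indeed, suppose that both sides are infinite. On $[0,t]$, infinitely many orders on each side neither expire nor have a cancellation ring, while the market clocks ring finitely often. The quotes therefore stay in a bounded interval, where only finitely many events occur. If a side is finite and nonempty, it becomes infinite before the first event in the window, because $\sum\delta^{-\alpha}=\infty$.

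Let $J(t)$ be the sum of the sizes of all downward jumps of $p_B$ and all upward jumps of $p_A$ during $[0,t]$. For $t\ge s$,
\begin{equation}\label{contain}
\text{the window at time $t$ lies within distance $J(t)-J(s)$ of the window at time $s$.}
\end{equation}
The gaps in a book are measured by
\[
V_p=\sum_{j\ge1}4^{-j}\bigl(G_j^p+H_j^p\bigr).
\]
We have $V_1\ge\frac23S$, and $V_1^p\le V_p$ by Jensen's inequality.

\begin{lemma}\label{L1}
There is a constant $v_0$, independent of $p$, such that for every book $x$ in which $G_j$ and $H_j$ grow at most polynomially,
\begin{align}
\EE_xV_p(\bQ(t))&\le e^{-t}V_p(x)+C,&&t\ge0,\label{drift}\\
\PP_x[J(t)>v_0t\text{ for some }t\ge u]&\le CV_{4p+4}(x)\,u^{-p},&&u\ge1.\label{speed}
\end{align}
\end{lemma}

For an integer $D\ge0$, the \emph{standard book} $x_D$ consists of the agent's order, one ordinary bid at $D$, and one ask at $D+1$. If $D=0$, the agent's order is first in its queue. Let $x_\infty$ be such a book without the agent's order, considered up to translation.

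\begin{lemma}\label{L2}
There is a constant $v\ge\max(v_0,2)$ such that the event $\cC=\{J(t)\le vt\text{ for all }t\ge0\}$ satisfies $\PP_{x_D}[\cC]\ge c$ for all $0\le D\le\infty$.
\end{lemma}

Both lemmas are proved in Appendix~\ref{App}. We fix this $v$ and write $\PP^D=\PP_{x_D}[\,\cdot\mid\cC]$.

\subsection{Renewal Times}\label{S32}

An ordinary order is \emph{old at time $n$} if it is then in the book and outside the window. If its distance from the window is $m\ge1$, its \emph{deadline} is $n+m/v$. An integer $n\ge0$ is a \emph{renewal time} if
\begin{itemize}
\item[(a)] within its window, $\bQ(n)$ coincides with a standard book;
\item[(b)] $J(n+u)-J(n)\le vu$ for all $u\ge0$;
\item[(c)] every order that is old at time $n$ has its expiry time strictly before its deadline.
\end{itemize}
Let $\zeta_n\ge n$ be the first time at which one of these conditions is seen to fail. It is a stopping time, and $n$ is a renewal time exactly when $\zeta_n=\infty$.

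\begin{lemma}\label{L3}
Condition on $n$ being a renewal time, on the path up to time $n$, and on the set of earlier renewal times. If the standard book in \textup{(a)} is $x_D$, then the subsequent window, executions of the agent's order and renewal times have the same joint law as under $\PP^D$.
\end{lemma}

\begin{proof}
Work on the event (a). Let $\cH_n$ be generated by $\cF_n$ and by the expiry times of all orders created up to time $n$, except the two ordinary orders in the window. Condition (c) is $\cH_n$-measurable. Start a second book $\tilde{\bQ}$ from $x_D$ at time $n$. Drive it by the later arrival and market rings, the clocks of the orders they create, and the remaining clocks of the two window orders. Given $\cH_n$, it has law $\PP_{x_D}$.

Assume (c). As long as the two books have the same window with the same contents, they accept the same rings, and so they differ only by old orders. Suppose that this and (b) hold before an event at time $n+u$. An old order that is still present has $m>vu$. If either book satisfies the inequality in (b) after the event, then by \eqref{contain} its window contains no level occupied by such an order, and the two windows still agree. By induction, (b) holds for $\bQ$ if and only if $\cC$ holds for $\tilde{\bQ}$, and in that case the windows agree forever. In particular,
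\begin{equation}\label{success}
\PP[\zeta_n=\infty\mid\cH_n]=\PP_{x_D}[\cC]\ge c\qquad\text{on (a) and (c).}
\end{equation}

Now suppose that $n$ is a renewal time, and let $n'>n$. An order that was old at $n$, at distance $m$, has distance $m'\ge m-v(n'-n)$ from the window at time $n'$. Its expiry time is less than $n+m/v\le n'+m'/v$, so it meets its new deadline. Hence the two books have the same later renewal times.

Finally, let $n'<n$. Given that $n$ is a renewal time, $n'$ is one if and only if $\zeta_{n'}>n$ and the orders old at $n'$ with deadlines after $n$ meet those deadlines. On $\{\zeta_{n'}>n\}$, these orders are outside the window at time $n$, by \eqref{contain}. So the set of earlier renewal times coincides on $\{\zeta_n=\infty\}$ with an $\cH_n$-measurable set. The only conditioning imposed on $\tilde{\bQ}$ is therefore $\cC$.
\end{proof}

Let $T_1<T_2<\cdots$ be the positive renewal times, and let $M(t)$ be the number of rings of the market clocks up to time $t$.

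\begin{lemma}\label{L4}
For a $K$-regular initial book,
\begin{align}
\PP[n+u\le\zeta_n<\infty]&\le Cu^{-p},&&u\ge1,\ 0\le n\le u^3,\label{late}\\
\PP[T_1>n]&\le C(1+n)^{-p},&&n\ge0,\label{first}\\
\EE[M(n+1);\,M(n+1)\ge j,\ T_1>n]&\le C\eps^j(1+n)^{-p},&&n\ge0,\ j=1,2.\label{rings}
\end{align}
\end{lemma}

The proof is in Appendix~\ref{App}.

\subsection{The Depth at Renewal Times}

Put $D_j=p_B(T_j)$, with $T_0=0$ under $\PP^D$. The $j$-th \emph{block} has duration, displacement and number of executions
\[
\ell_j=T_{j+1}-T_j,\qquad \xi_j=D_{j+1}-D_j,\qquad \nu_j=N(T_{j+1})-N(T_j).
\]
We drop the index when $j=0$. By Lemma~\ref{L3}, given the earlier blocks, the $j$-th block has the law of $(\ell,\xi,\nu)$ under $\PP^{D_j}$. Thus $(D_j)$ is a Markov chain on $\{0,1,\dots\}$. Without the agent's order, the blocks are independent with common law $\PP^\infty$.

\begin{proposition}\label{P1}
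The blocks have the following properties.
\begin{itemize}
\item[(i)] For $0\le D\le\infty$, we have $\ell\ge1$, $|\xi|\le v\ell$ and $\EE^D\ell^p\le C$.
\item[(ii)] $\PP^D[\xi=1]\ge c$ for $0\le D\le\infty$, and $\PP^D[\xi=-1]\ge c$ for $1\le D\le\infty$. Also $\PP^0[\nu\ge1]\ge c\eps$.
\item[(iii)] The laws of $(\ell,\xi)$ under $\PP^D$ and $\PP^\infty$ differ by at most $C(1+D)^{-p}$ in total variation, and $\EE^\infty\xi=0$.
\item[(iv)] $\EE^D[\nu\ell]\le C\eps(1+D)^{-p}$ and $\EE^D[\nu;\nu\ge2]\le C\eps^2(1+D)^{-p}$.
\end{itemize}
\end{proposition}

\begin{proof}
Let $x_D^+$ be $x_D$ with one ordinary order added at every level outside the window. It is $K$-regular for a $K$ depending only on $R$. By \eqref{success}, time $0$ is a renewal time for this book with probability
\[
\PP_{x_D}[\cC]\prod_{m\ge1}(1-e^{-\gamma m/v})^2\ge c.
\]
Given this event, its blocks have law $\PP^D$. Hence \eqref{first} and \eqref{rings} hold under $\PP^D$. This and \eqref{contain} give (i). They also give (iv), because $\nu\le M(\ell)$, and $\nu\ge1$ forces $\ell\ge D/v$.

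For (ii), start from $x_D$ and prescribe four successive events in $(1/2,1)$: an ask arrives at $D+2$, the ask at $D+1$ expires, a bid arrives at $D+1$, and the bid at $D$ expires. Require that during $[0,1]$ there is no market ring and no other ring or expiry at the levels $[D-R-1,D+R+2]$. Require also that all potential orders created elsewhere in $[0,1]$ meet their deadlines for time $1$. The number that miss them is Poisson with mean at most $4\Gamma\sum_me^{-\gamma m/v}$, so the whole event has probability at least $c$. On it, (a) and (c) hold at time $1$, and $J(t)\le vt$ on $[0,1]$. Now \eqref{success} gives $\PP^D[\xi=1]\ge c$. The mirror sequence gives $\xi=-1$. For $D=0$, replacing the four events by a single sell market order gives the last bound.

For (iii), we may assume that $u=(D-R)/(3v)$ is large. Run $x_D^+$ with and without the agent's order, using the same clocks. That order is at distance $3vu$ from the initial window. By the induction in Lemma~\ref{L3}, either both books have $\zeta_0\le2u$, or their windows and ordinary orders agree up to time $2u$. By \eqref{late} and \eqref{first}, outside an event of probability $Cu^{-p}$, both books have $T_1\le u$ and neither has $2u<\zeta_n<\infty$ for any $n\le u$. In that case $0$ is a renewal time for both books or for neither, and if it is, their first blocks coincide. Conditioning on events of probability at least $c$ gives the bound. Finally, $\xi$ is symmetric under $\PP^\infty$, by bid--ask symmetry.
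\end{proof}

Define
\begin{equation}\label{sigma}
\sigma^2=\frac{\EE^\infty\xi^2}{\EE^\infty\ell},\qquad b(D)=\EE^D\xi,\qquad g(D)=\EE^D\nu.
\end{equation}
Proposition~\ref{P1} and the Cauchy--Schwarz inequality give $c\le\sigma\le C$ and
\begin{equation}\label{decay}
|b(D)|+\bigl|\EE^D\xi^2-\sigma^2\EE^D\ell\bigr|\le C(1+D)^{-p}.
\end{equation}

\subsection{First-Passage Times of the Depth Chain}

Let $\iota=\inf\{j\ge1:D_j=0\}$ and $L=T_\iota$, with $L=\infty$ if $\iota=\infty$. For $0<r\le1$, set $k=\sqrt{2r}/\sigma$ and
\[
\varphi(D)=\EE^De^{-rL},\qquad \cG_rf(D)=\EE^D\sum_{0\le j<\iota}e^{-rT_j}f(D_j).
\]
We write $\cG$ for the same operator with $r=0$.

\begin{lemma}\label{L5}
Let $w(D)=(1+D)^{-3}$ and $h=\cG b(0)$. Then $L<\infty$ almost surely, $c\le h\le C$, and
\begin{gather}
\cG w\le C,\qquad(\cG-\cG_r)w\le C(1-\varphi),\label{green}\\
\varphi(D)=e^{-kD}+O(k),\qquad 1-\varphi(0)=hk+O(k^2).\label{phi}
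\end{gather}
\end{lemma}

\begin{proof}
Let $f(D)=-1/(1+D)$. A Taylor expansion on $\{|\xi|\le D/2\}$, together with Proposition~\ref{P1} and \eqref{decay}, gives
\[
\EE^Df(D+\xi)-f(D)=-w(D)\,\EE^D\xi^2+O\bigl((1+D)^{-4}\bigr)\le-cw(D)
\]
for $D$ larger than a constant $D'$. For all $D$ the left side is at most $1$. From any state in $[1,D']$ the chain steps straight down to $0$ with probability bounded below. So the expected number of visits to $[0,D']$ before $\iota$ is bounded. Since $f$ is bounded, optional stopping yields $\cG w\le C$. Next, write $1-e^{-rT_j}$ as a telescoping sum and use the Markov property:
\[
(\cG-\cG_r)w(D)=\EE^D\sum_{1\le j<\iota}\bigl(e^{-rT_{j-1}}-e^{-rT_j}\bigr)\,\cG w(D_j)\le C(1-\varphi(D)).
\]

Put $\rho(D)=\EE^De^{-r\ell-k(D+\xi)}-e^{-kD}$. The function $e^{-z}$ has bounded derivatives on $[0,\infty)$, and $D+\xi\ge0$. Expanding at $z=kD$, and using $r=\sigma^2k^2/2$ and \eqref{decay}, we obtain
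\begin{equation}\label{rho}
\begin{aligned}
\rho(D)&=e^{-kD}\Bigl(-kb(D)+\tfrac12k^2\bigl(\EE^D\xi^2-\sigma^2\EE^D\ell\bigr)\Bigr)+O(k^3)\\
&=-kb(D)+O(k^2w(D))+O(k^3).
\end{aligned}
\end{equation}
The sequence
\begin{equation}\label{mart}
e^{-rT_j-kD_j}-\sum_{i<j}e^{-rT_i}\rho(D_i)
\end{equation}
is a martingale, and it is bounded because $T_i\ge i$. Stopping it at $\iota$ gives $\varphi(D)=e^{-kD}+\cG_r\rho(D)$. Since $\ell_j\ge1$, we also have $\cG_r1\le(1-\varphi)/(1-e^{-r})\le C(1-\varphi)/k^2$. Therefore
\begin{equation}\label{phi2}
\varphi(D)=e^{-kD}-k\,\cG_rb(D)+O(k^2)+O\bigl(k(1-\varphi(D))\bigr).
\end{equation}
This proves the first estimate in \eqref{phi}, and letting $r\to0$ shows that $L<\infty$. It also gives $1-\varphi(0)=O(k)$, so that $\cG_rb(0)=h+O(k)$ by \eqref{green}. The second estimate now follows from \eqref{phi2}.

The bound $h\le C$ follows from \eqref{green}. For the lower bound, use the first estimate in \eqref{phi} to choose a constant $D''\ge1$ with $1-\varphi(D'')\ge k$ for all small $k$. The chain steps straight up from $0$ to $D''$ with probability bounded below. Hence $1-\varphi(0)\ge ck$ for small $k$, and $h\ge c$.
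\end{proof}

\section{Fill Probabilities with Moving Quotes}\label{S4}

Call the period between successive visits of $(D_j)$ to $0$ a \emph{cycle}. Cycles are independent and identically distributed. The mean number of executions in a cycle is $\cG g(0)$, and we define
\begin{equation}\label{kappa}
\kappa=\frac{\cG g(0)}{h}.
\end{equation}
Like $\sigma$, this constant depends on the intensities, including $\eps$, and not on the initial book. By Proposition~\ref{P1} and Lemma~\ref{L5},
\[
c\le\sigma\le C,\qquad c\eps\le\kappa\le C\eps.
\]

\subsection{Fill Probability before a Random Horizon}

Suppose that the agent withdraws the order at an independent exponential time $\mathbf e_r$ of rate $r$. The fill probability is then $\PP[\tau\le\mathbf e_r]=\EE e^{-r\tau}$.

\begin{theorem}\label{T1}
Let Assumption~\ref{A} hold. For every $K$-regular initial book, with the agent's order at any depth $d\ge0$, and every $r\in(0,1]$,
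\begin{equation}\label{main}
\left|\,\PP[\tau\le\mathbf e_r]-\frac{\kappa}{\kappa+k}\,e^{-kd}\right|\le Ck\,\frac{\kappa}{\kappa+k},\qquad k=\frac{\sqrt{2r}}{\sigma}.
\end{equation}
The constant $C$ depends only on $\gamma,\Gamma,\alpha,R$ and $K$.
\end{theorem}

\begin{proof}
Write $A=\kappa/(\kappa+k)$. Since $\kappa$ is comparable to $\eps$ and $k\le C$,
\begin{equation}\label{compare}
\eps k+\eps(1-A)+\min(\eps,k)\le CkA.
\end{equation}
A fill requires a market ring, so $\EE e^{-r\tau}\le\Gamma\eps/r$. This proves \eqref{main} when $r$ is bounded away from $0$, and we may assume that $k$ is small. Put $U(D)=\EE^De^{-r\tau}$.

\medskip\noindent\textbf{(i) Executions within one cycle.}
By Proposition~\ref{P1}(iv) and \eqref{green}, $\PP^D[\tau\le L]\le\cG g(D)\le C\eps$ for all $D$. Let $\omega=\PP^0[\tau\le L]$, so that $c\eps\le\omega\le C\eps$. We have
\[
0\le N(L)-\one_{\{N(L)\ge1\}}\le\sum_{j<\iota}\nu_j\one_{\{\nu_j\ge2\}}+\sum_{i<j<\iota}\nu_i\nu_j.
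\]
The first sum has mean at most $C\eps^2$ by Proposition~\ref{P1}(iv). The second has mean at most $(\sup\cG g)^2$ by the Markov property. Thus $\omega=\cG g(0)+O(\eps^2)$. It follows that $h/\omega=1/\kappa+O(1)$, and so
\begin{equation}\label{omega}
\frac{\omega}{\omega+hk}=A(1+O(k)).
\end{equation}

We also need the two bounds
\begin{equation}\label{weighted}
\EE^D[e^{-r\tau}-e^{-rL};\tau\le L]\le C\eps k,\qquad \EE^0[1-e^{-r\tau};\tau\le L]\le C\eps k.
\end{equation}
If $\tau$ falls in block $j<\iota$, then $\nu_j\ge1$ and
\[
e^{-r\tau}-e^{-rL}\le r\ell_j+\bigl(1-e^{-r(L-T_{j+1})}\bigr).
\]
By \eqref{phi}, the last bracket has conditional mean at most $Ck(1+D_j+v\ell_j)$, given the blocks up to the $j$-th. The first expectation in \eqref{weighted} is therefore at most $Ck\,\cG f(D)$, where $f(D)=(1+D)\EE^D[\nu\ell]\le C\eps w(D)$. For the second, use $1-e^{-r\tau}\le(1-e^{-rT_j})+r\ell_j$. This gives the bound $(\cG-\cG_r)g(0)+Cr\eps$, which is $O(\eps k)$ by Lemma~\ref{L5}.

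\medskip\noindent\textbf{(ii) Starting at a renewal time.}
Decompose at the end of the first cycle and apply \eqref{phi}, \eqref{weighted} and \eqref{omega}:
\[
U(0)=\frac{\EE^0[e^{-r\tau};\tau\le L]}{1-\varphi(0)+\EE^0[e^{-rL};\tau\le L]}
=\frac{\omega+O(\eps k)}{hk+\omega+O(k^2+\eps k)}=A(1+O(k)).
\]
For general $D$,
\[
U(D)=\varphi(D)U(0)+\EE^D[e^{-r\tau}-e^{-rL}U(0);\tau\le L].
\]
The last term lies between $0$ and $C\eps k+C\eps(1-U(0))$, so it is $O(kA)$ by \eqref{compare}. With \eqref{phi}, this gives
\begin{equation}\label{UD}
U(D)=A\bigl(e^{-kD}+O(k)\bigr).
\end{equation}

\medskip\noindent\textbf{(iii) A regular initial book.}
By Lemma~\ref{L3},
\[
\EE e^{-r\tau}=\EE[e^{-rT_1}U(D_1)]+\EE[e^{-r\tau}-e^{-rT_1}U(D_1);\tau\le T_1].
\]
From \eqref{speed} and \eqref{first} we have $\EE[T_1+J(T_1)]\le C$. Also $|D_1-d|\le K+J(T_1)$. By \eqref{UD}, the first term is therefore $A(e^{-kd}+O(k))$.

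The second term is nonnegative, and it is at most $\PP[\tau\le T_1]\le\EE M(T_1)\le C\eps$ by \eqref{rings}. By \eqref{UD}, it is also at most
\[
(1-A)\,\PP[\tau\le T_1]+Ck\,\EE[T_1+D_1;\tau\le T_1]\le Ck,
\]
where we used that $d\le J(T_1)$ on $\{\tau\le T_1\}$. It is thus $O(\min(\eps,k))$, and \eqref{compare} completes the proof.
\end{proof}

\begin{remark}
Theorem~\ref{T1} derives an exponential dependence on depth from the order flow, for an order held at a fixed price. The decay rate $k$ is set by the volatility and the agent's patience. When $kd$ is bounded, the initial spread, imbalance and queue position change the fill probability only by a relative amount $O(k)$, however small that probability is. More generally, the relative error tends to zero whenever $ke^{kd}\to0$. At larger depths, \eqref{main} gives only an upper bound.
\end{remark}

\subsection{Fill Probability before a Fixed Horizon}

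Let $\Phi$ be the standard normal distribution function, and define
\begin{equation}\label{F}
\begin{aligned}
F(d,T)&=\int_0^\infty\kappa e^{-\kappa z}\,2\Phi\Bigl(-\frac{d+z}{\sigma\sqrt T}\Bigr)\,\mathrm dz\\
&=2\Phi\Bigl(-\frac d{\sigma\sqrt T}\Bigr)-2e^{\kappa d+\kappa^2\sigma^2T/2}\,\Phi\Bigl(-\frac d{\sigma\sqrt T}-\kappa\sigma\sqrt T\Bigr).
\end{aligned}
\end{equation}
This is the probability that a Brownian motion with volatility $\sigma$ falls, within time $T$, by $d$ plus an independent exponential amount of mean $1/\kappa$. Equivalently, it is the lifetime distribution of elastic Brownian motion started at $d$. The passage time over a distance $z$ has Laplace transform $e^{-kz}$, so the distribution $F(d,\cdot)$ has Laplace transform $\kappa e^{-kd}/(\kappa+k)$.

We use two facts about measures on $[0,\infty)$, from Feller~(1971, Sections XIII.1 and XIII.5).
\begin{itemize}
\item \emph{Continuity theorem.} If the Laplace transforms of a sequence of measures converge to finite limits on $(0,\infty)$, the limit is the transform of a measure, and the distribution functions converge at every continuity point of that measure.
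\item \emph{Tauberian theorem.} If the transform of a measure $m$ satisfies $\sqrt r\,\hat m(r)\to a\ge0$ as $r\to0$, then $m([0,t])/\sqrt t\to2a/\sqrt\pi$. If $m$ also has a monotone density $f$, then $\sqrt t\,f(t)\to a/\sqrt\pi$.
\end{itemize}

\begin{theorem}\label{T2}
Let Assumption~\ref{A} hold, and fix $K$.
\begin{itemize}
\item[(i)] As $T\to\infty$, uniformly over $\eps\in(0,1]$, all depths $d\ge0$ and all $K$-regular initial books,
\[
\PP[\tau\le T]=F(d,T)+o(1)\min\bigl(1,\kappa\sigma\sqrt T\bigr).
\]
\item[(ii)] For each $\eps$ and each $K$-regular initial book, there is a number $d_*$ with $|d_*-d-1/\kappa|\le C$ such that
\[
\lim_{t\to\infty}\sqrt t\;\PP[\tau>t]=\sqrt{\frac2\pi}\,\frac{d_*}{\sigma}.
\]
\end{itemize}
\end{theorem}

\begin{proof}
\textbf{(i)} Take any sequence of horizons $T\to\infty$, parameters $\eps$ and $K$-regular books. Passing to a subsequence, assume that $z=d/(\sigma\sqrt T)$ and $y=\kappa\sigma\sqrt T$ converge in $[0,\infty]$. Multiply the law of $\tau/T$ by $(1+y)/y$. By Theorem~\ref{T1} with $r=s/T$, the Laplace transform of the resulting measure at $s>0$ is
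\[
\frac{1+y}{y+\sqrt{2s}}\bigl(e^{-z\sqrt{2s}}+o(1)\bigr).
\]
The measure with distribution function $t\mapsto\frac{1+y}{y}F(d,tT)$ has the same transform without the error term. Both sequences of measures therefore have the same limit.

If $z\to\infty$, this limit is zero. If $z$ stays bounded and $y\to\infty$, it is a Brownian passage-time law, possibly the point mass at $0$. Otherwise, for the limiting values of $y$ and $z$, its transform is
\[
(1+y)\int_0^\infty e^{-ya}e^{-(z+a)\sqrt{2s}}\,\mathrm da,
\]
so it is absolutely continuous. In no case is there an atom at $1$. The continuity theorem gives $\frac{1+y}y\bigl(\PP[\tau\le T]-F(d,T)\bigr)\to0$, which proves (i).

\medskip\noindent\textbf{(ii)} Fix $\eps$ and the book, and let $j_*=\min\{j\ge1:T_j\ge\tau\}$. Each cycle contains an execution with probability $\omega>0$, so $j_*<\infty$. By \eqref{green} and Wald's identity,
\[
\EE\sum_{1\le j<j_*}w(D_j)\le C(1+1/\omega)<\infty.
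\]
Summing over the block that contains $\tau$ and using Proposition~\ref{P1}(iv), we deduce that $\EE[T_{j_*}-\tau+D_{j_*}]<\infty$. Start the martingale \eqref{mart} at $j=1$ and stop it at $j_*$:
\[
\EE e^{-rT_{j_*}-kD_{j_*}}=\EE e^{-rT_1-kD_1}+\EE\sum_{1\le j<j_*}e^{-rT_j}\rho(D_j).
\]
Insert \eqref{rho} and let $r\to0$. As in Lemma~\ref{L5}, the $O(k^3)$ terms contribute $O\bigl(k(1-\EE e^{-rT_{j_*}})\bigr)=o(k)$. Dominated convergence then gives
\[
\frac{1-\EE e^{-r\tau}}{k}\longrightarrow d_*:=\EE D_1-\EE D_{j_*}+\EE\sum_{1\le j<j_*}b(D_j).
\]
Letting $r\to0$ in \eqref{main} shows that $|d_*-d-1/\kappa|\le C$, with the constant of Theorem~\ref{T1}. The Tauberian theorem, applied to the density $\PP[\tau>t]$, gives the limit.
\end{proof}

\begin{remark}
The first term in \eqref{F} is the usual first-passage approximation. For $d=O(\sqrt T)$ it is correct to leading order when $T\gg\eps^{-2}$. When $1\ll T\ll\eps^{-2}$, it remains of order one, whereas the true fill probability is of order $\eps\sqrt T$. In the latter range, if $d=o(\sqrt T)$,
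\[
\PP[\tau\le T]\sim\kappa\sigma\sqrt{2T/\pi}.
\]
Lokin and Yu~(2024) find that fills beyond the second level are negligible, in a setting where the clock stops at the first move of the opposite quote. Over a long horizon $T$, by contrast, all depths of order $\sigma\sqrt T$ have fill probabilities comparable to that of the best quote.
\end{remark}

\subsection{Volatility and Passive Impact}

The definitions of $\sigma$ and $\kappa$ involve renewal times, which cannot be observed. The next result expresses both constants through prices and executed volume.

\begin{proposition}\label{P2}
Let Assumption~\ref{A} hold, and fix $\eps$ and a $K$-regular initial book.
\begin{itemize}
\item[(i)] Without the agent's order, $(p_M(nt)/\sqrt n)_{t\ge0}$ converges in law, as $n\to\infty$, to a Brownian motion with volatility $\sigma$.
\item[(ii)] With the agent's order restored after each execution, as $t\to\infty$,
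\[
\EE p_B(t)\sim\sigma\sqrt{2t/\pi},\qquad \frac{\EE p_B(t)}{\EE N(t)}\to\frac1\kappa.
\]
\end{itemize}
\end{proposition}

\begin{proof}
\textbf{(i)} The blocks after $T_1$ are independent and identically distributed, with centred displacements, and $T_j/j\to\EE^\infty\ell$. Within block $j$ the mid-price stays within $v\ell_j+1$ of $D_j$, and $\max_{j\le n}\ell_j=o(\sqrt n)$ almost surely. Donsker's theorem and a time change give the result.

\medskip\noindent\textbf{(ii)} Let $0\le f\le Cw$. In the sum $\EE\sum_{j\ge1}e^{-rT_j}f(D_j)$, the terms before the first visit to $0$ contribute a bounded amount. The remaining terms form a geometric series over cycles. By \eqref{phi}, as $r\to0$,
\[
k\,\EE\sum_{j\ge1}e^{-rT_j}f(D_j)=o(1)+(1+o(1))\frac{k\,\cG_rf(0)}{1-\varphi(0)}\longrightarrow\frac{\cG f(0)}h.
\]
The Tauberian theorem yields
\begin{equation}\label{add}
\frac1{\sqrt t}\,\EE\sum_{j\ge1:\,T_j\le t}f(D_j)\longrightarrow\frac{\cG f(0)}h\,\sigma\sqrt{2/\pi}.
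\end{equation}
The same decomposition gives $k\,\EE\int e^{-rt}\,\mathrm dN(t)\to\cG g(0)/h=\kappa$, and hence $\EE N(t)\sim\kappa\sigma\sqrt{2t/\pi}$.

Let $j(t)=\min\{j\ge1:T_j>t\}$, which is at most $t+1$. Optional stopping gives
\[
\EE D_{j(t)}=\EE D_1+\EE\sum_{j\ge1:\,T_j\le t}b(D_j).
\]
Apply \eqref{add} to the positive and negative parts of $b$. Since $\cG b(0)=h$, we get $\EE D_{j(t)}\sim\sigma\sqrt{2t/\pi}$. Finally,
\[
|D_{j(t)}-p_B(t)|\le2K+2J(T_1)+2v\max_{1\le j\le t+1}\ell_j,
\]
and the right side has mean $O(t^{1/3})$ by Proposition~\ref{P1}(i).
\end{proof}

\begin{remark}
The extra depth $1/\kappa$ in Theorem~\ref{T2} is thus the price impact per executed unit of a resting order. Within this class of models, volatility and passive impact determine long-horizon fill probabilities at leading order. The three cannot be specified independently.
\end{remark}

\section{Conclusion}\label{S5}

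For symmetric state-dependent order flows satisfying Assumption~\ref{A}, we have obtained the long-horizon fill probability of a unit limit order, uniformly in its depth and with both quotes free to move. The order acts as a partially reflecting barrier. Its fill law depends on the intensities only through the volatility and the passive impact, and the approximation remains valid as market orders become rare.

The results are asymptotic in the horizon, so they complement short-horizon formulas at the top of the book. We have characterized $\sigma$ and $\kappa$, but we have not expressed them in closed form in terms of the intensities, and we have not tested the formulas on data. Asymmetric flows, random order sizes and submission profiles with $\alpha\ge1$ are not covered.

\appendix
\section{Proofs}\label{App}

\subsection{Lemma~\ref{L1}}

\begin{proof}
Let $a\ge1$ be a constant to be chosen. Let $\delta_j$ be the least integer with $\gamma\sum_{\delta\le\delta_j}\delta^{-\alpha}\ge aj$. Since $\alpha<1$, it grows polynomially in $j$. Set $G_0=0$. The quantity $G_j$ can change in three ways.
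\begin{itemize}
\item One of the first $j$ bids is removed. This has rate at most $2\Gamma j$ and replaces $G_j$ by $G_{j+1}$.
\item The first ask is removed. This has rate at most $2\Gamma$ and adds at most $H_2$ to $G_j$.
\item An order arrives. This never increases $G_j$. Bids within distance $\delta_j$ of $p_A$ arrive at rate at least $aj$, and each leaves a value at most $\max(G_{j-1},\delta_j)$.
\end{itemize}
The drift of $G_j^p$ is therefore at most
\[
2\Gamma jG_{j+1}^p+2^p\Gamma(G_j^p+H_2^p)+aj\bigl(G_{j-1}^p+\delta_j^p-G_j^p\bigr),
\]
and the same holds with $G$ and $H$ exchanged. Put $V'=\sum_jj4^{-j}(G_j^p+H_j^p)\ge V_p$. Sum the drifts with weights $4^{-j}$ and use $(j+1)/4\le j/2$. The drift of $V_p$ is then at most
\[
(C'-a/2)V'+2a\sum_jj4^{-j}\delta_j^p,
\]
where $C'$ does not depend on $a$. With $a=2C'+2$ this is at most $-V_p+C$.

To justify the summation, note that each initial ordinary order independently has no expiry or cancellation ring in $[0,t]$ with probability $e^{-(\gamma+\Gamma)t}$. Only finitely many of these orders are executed. So almost surely $G_j$ and $H_j$ are bounded on $[0,t]$ by a polynomial in $j$, and so are their jump rates. The compensated process $V_p$ is thus a local martingale. Localization and Fatou's lemma give \eqref{drift}.

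The process $J$ jumps at rate at most $4\Gamma$, by at most $G_2+H_2\le16V_1$. By \eqref{drift},
\[
\EE[J(n+1)-J(n)\mid\cF_n]\le64\Gamma\bigl(V_1(\bQ(n))+C\bigr).
\]
Hence $Z_n=J(n)+64\Gamma(1-e^{-1})^{-1}V_1(\bQ(n))$ satisfies $\EE[Z_{n+1}-Z_n\mid\cF_n]\le v_1$ for a constant $v_1$.

Let $q=2p+2$. If $J$ has $m$ jumps $y_1,\dots,y_m$ in a unit interval, then $(\sum y_i)^q\le m^{2q}+\sum y_i^{2q}$. Here $m$ is dominated by a Poisson variable of mean $4\Gamma$. By \eqref{drift}, it follows that $\EE_x|Z_{n+1}-Z_n|^q\le CV_{2q}(x)$. By Burkholder's inequality, the martingale part of $Z_n$ has $q$-th moment at most $CV_{2q}(x)n^{q/2}$. Since $Z_0^q\le CV_{2q}(x)$,
\[
\PP_x[J(n)>(v_1+1)n]\le CV_{2q}(x)\,n^{-q/2}.
\]
Sum over $n\ge u$, and use $J(t)\le J(\lceil t\rceil)$ and $\lceil t\rceil\le2t$ for $t\ge1$. This proves \eqref{speed} with $v_0=2(v_1+1)$.
\end{proof}

\subsection{Lemma~\ref{L2}}

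\begin{proof}
With probability at least $c$, there is no market ring and no ring or expiry in the window during $[0,1]$. Condition on this event. Then $J(1)=0$. At time $1$, the levels outside the window hold independent Poisson numbers of ordinary orders, with mean at least $c\delta^{-\alpha}$ at distance $\delta$ from the opposite quote. Poisson tail bounds give $\EE[G_j^p+H_j^p]\le Cj^{p/(1-\alpha)}$, so $\EE V_8(\bQ(1))\le C$.

By \eqref{speed} with $p=1$, there is a constant $u\ge1$ such that, with conditional probability at least $1/2$, we have $J(1+t)\le v_0\max(t,u)$ for all $t\ge0$. This implies $\cC$ with $v=\max(v_0u,2)$.
\end{proof}

\subsection{Lemma~\ref{L4}}

\begin{proof}
Write $d=p_B(0)$, also when the agent's order is absent. Put $\beta=\gamma/(2v)$ and
\[
W_y(t)=\sum_i|Q_i(t)|e^{-\beta|i-y|},\qquad W(t)=W_{p_B(t)}(t).
\]
The ordinary orders at level $i$ are among its unexpired initial and potential orders. These are counted by a binomial variable of mean at most $|Q_i(0)|e^{-\gamma t}$ and a Poisson variable of mean at most $2\Gamma/\gamma$, and all these variables are independent. For $z>0$ we therefore have
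\begin{equation}\label{W}
\EE W_y(t)\le1+m_y(t),\qquad \EE e^{zW_y(t)}\le\exp\bigl(z+(e^z-1)m_y(t)\bigr),
\end{equation}
where $m_y(t)=C\bigl(1+(1+|y-d|)^Ke^{-\gamma t}\bigr)$. By \eqref{speed},
\begin{equation}\label{range}
\PP\Bigl[\sup_{s\le t}|p_B(s)-d|>K+vt\Bigr]\le Ct^{-p},\qquad t\ge1.
\end{equation}

\medskip\noindent\textbf{Proof of \eqref{late}.}
By the Markov property and Lemma~\ref{L1}, condition (b) is violated at or after time $n+u$ with probability at most $Cu^{-p}$. An old order at distance $m$ misses its deadline with conditional probability $e^{-2\beta m}$. So on (a), the conditional probability that some order with $m\ge vu$ misses its deadline is at most $Ce^{-\gamma u/2}W(n)$. By \eqref{range} we may restrict to $|p_B(n)-d|\le K+vu^3$. By \eqref{W}, the sum of $\EE W_y(n)$ over this range of $y$ is polynomial in $u$. This proves \eqref{late}.

\medskip\noindent\textbf{One attempt.}
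We claim that for every $S_*$ there is a constant $C_*$ such that, for integers $t\ge0$,
\begin{equation}\label{attempt}
\PP[\zeta_{t+1}=\infty\mid\cF_t]\ge e^{-C_*(1+W(t))}\qquad\text{on }\{S(t)\le S_*\}.
\end{equation}
By the Markov property we may take $t=0$. Let $y=p_B(0)$, and let $I$ be the window. Require the following.
\begin{itemize}
\item During $(0,1/2)$, an ask arrives at $y+1$ and then a bid arrives at $y$.
\item All ordinary orders initially in $I$ expire during $(1/2,1)$.
\item During $[0,1]$ there is no market ring, and no other ring or expiry in $I$.
\end{itemize}
The window contains at most $e^{\beta(S_*+R)}W(0)$ orders, so the probability of these requirements has a lower bound of the form \eqref{attempt}. They imply (a) at time $1$, with window $I'=[y-R,y+1+R]\subset I$.

Now consider the initial ordinary orders outside $I$ and the potential orders created outside $I$ during $[0,1]$. Require each of them, at distance $m$ from $I'$, to expire before $1+m/v$. This is independent of the previous requirements, and together they imply (c). An initial order complies with probability $1-e^{-\gamma(1+m/v)}\ge\exp(-Ce^{-\beta m})$, so all of them comply with probability at least $e^{-CW(0)}$. The number of potential orders that do not comply is Poisson with bounded mean. Now \eqref{success} proves \eqref{attempt}.

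\medskip\noindent\textbf{Proof of \eqref{first}.}
We may assume that $n$ is large. Put $m=\lfloor\sqrt n\rfloor$, $t_j=jm$ and $s_j=t_j-m/2$. By \eqref{drift}, there is a constant $S_*$ such that
\[
\PP[S(t_j-1)\le S_*\mid\cF_{s_j}]\ge\tfrac12\qquad\text{on }\{V_1(\bQ(s_j))\le n\}.
\]
Set $\eta=1/(4C_*)$, and for $1\le j\le m$ define
\[
B_j=\{V_1(\bQ(s_j))>n\}\cup\{W(t_j-1)>\eta\log n\},\qquad E_j=B_j\cup\{\zeta_{t_j}>s_{j+1}\}.
\]
We have $\PP[B_j]\le Cn^{-p}$. For the first part of $B_j$, this follows from \eqref{drift} and $V_1^p\le V_p$. For the second, use \eqref{range} and a union bound over $|y-d|\le K+vn$. On this range $m_y(t_j-1)\le C$, so \eqref{W} with $z=(p+1)/\eta$ bounds each term by $Cn^{-p-1}$.

The event $E_j$ belongs to $\cF_{s_{j+1}}$. If $S(t_j-1)\le S_*$, then either $B_j$ has occurred, or by \eqref{attempt} the time $t_j$ is a renewal time with conditional probability at least $cn^{-1/4}$. Hence $\PP[E_j\mid\cF_{s_j}]\ge cn^{-1/4}$, and the probability that no $E_j$ occurs is at most $\exp(-cn^{1/4})$. If $E_j$ occurs and $T_1>n$, then either $B_j$ occurs or $t_j+m/2<\zeta_{t_j}<\infty$. A union bound and \eqref{late} prove \eqref{first}, since $p$ is arbitrary.

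\medskip\noindent\textbf{Proof of \eqref{rings}.}
For $n=0$ this is a bound on a Poisson variable of mean $2\Gamma\eps$. For $n\ge1$, the event $\{T_1>n\}$ is the union over integers $m\ge n$ of
\[
E'_m=\{m\le\max(\zeta_1,\dots,\zeta_n)<m+1\}\in\cF_{m+1}.
\]
We have $\PP[E'_m]\le Cm^{-p}$ uniformly in $\eps$, by \eqref{first} if $m\le2n$ and by \eqref{late} if $m>2n$.

The parameter $\eps$ enters the construction only through the rate of the market clocks. Let $\eps'=\max(\eps,1/(m+1))$. On $\cF_{m+1}$, the density of the law for $\eps$ with respect to the law for $\eps'$ is
\[
(\eps/\eps')^{M(m+1)}e^{2\Gamma(\eps'-\eps)(m+1)}.
\]
On $\{M(m+1)\ge j\}$ this is at most $e^{2\Gamma}((m+1)\eps)^j$. The Cauchy--Schwarz inequality under the law for $\eps'$ gives
\[
\EE[M(m+1);\,M(m+1)\ge j,\ E'_m]\le C\eps^jm^{j+1-p/2}.
\]
Since $M(n+1)\le M(m+1)$ and $p$ is arbitrary, summing over $m\ge n$ proves \eqref{rings}.
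\end{proof}

\end{document}
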